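# Asymptotically optimal resetting of self-exciting processes with general memory, with applications to cybersecurity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attacks arrive according to a marked Hawkes process with a bounded non-increasing kernel, and a defender can erase all excitation at a fixed cost $K$. We study the long-run average cost over all adapted policies. In the subcritical case we give an explicit rule: reset when the *backlog*, the expected number of attacks that past attacks have yet to trigger directly, reaches a level that does not depend on the kernel. If the kernel has a finite second moment, this rule earns a fraction $1-O(1/K)$ of the largest possible saving, for every law of the marks. In contrast, the best threshold on the intensity earns an exponentially small fraction unless the kernel is exponential. We prove this for $C^1$ kernels with bounded decay rate and finite mean, under a Cramér-type condition on the marks. We also find asymptotically optimal backlog levels for power-law kernels of infinite mean (tail index below one, light-tailed marks), in the critical case (finite mean delay and mark variance), and in the supercritical case.

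## 1. Introduction

A successful cyber attack makes further attacks more likely. This clustering is visible in data on internet services [2] and on data breaches [3], and Hawkes processes are the usual way of modelling it. A firm can end a cluster by patching its systems or replacing its credentials. Such interventions are expensive, so it must decide what to monitor and when to act.

The economics of security spending goes back to Gordon and Loeb [12], whose model was extended to Hawkes arrivals in [7]. Callegaro, Çetin and D'Auria [6] recently proposed to describe an intervention as a *reset* of the attack intensity, triggered when the intensity reaches a threshold. They compute the invariant measure of the resulting Markov process, and they optimise the threshold in closed form for exponential jumps in the critical case. Two features are fixed in advance in their work: excitation decays exponentially, and the firm monitors the intensity.

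We ask what the firm should do when neither feature is imposed. In our model an attack triggers on average $m$ further attacks, after delays with a bounded non-increasing density $h$. A reset erases all excitation and costs $K$, and every adapted policy is allowed. For general $h$ the state of this problem is the whole history since the last reset. Nevertheless, one number turns out to be enough to act almost optimally. This is the *backlog* $R_t$, the expected number of attacks that past attacks have yet to trigger directly.

Our main result, Theorem 3.1, concerns $m<1$. We measure a policy by the cost it saves relative to never intervening. This is more demanding than comparing total costs, since never intervening is itself optimal to first order when $K$ is large. Let $\mu_Z$ be the mean damage of an attack, and let $M$ be the maximal aggregate loss of a Cramér–Lundberg process whose claims are the excitations of the attacks. The rule is to reset when $R_t$ reaches the solution $b$ of
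$$\mathbb E(b-M)^+=(1-m)K/\mu_Z .$$
Neither the kernel nor the baseline rate enters this equation. If $h$ has a finite second moment, the rule earns a fraction $1-O(1/K)$ of the optimal saving. The bound is non-asymptotic and allows damages of infinite variance. For light-tailed excitations, a finite mean delay suffices for the fraction to tend to one.

The choice of the monitored quantity matters. For $C^1$ kernels with bounded decay rate and finite mean, and under a Cramér-type condition, Theorem 4.1 shows that the best intensity threshold earns an exponentially small fraction of the optimal saving unless $h$ is exponential. Within this class, the policies of [6] are therefore asymptotically optimal exactly when the memory is exponential.

Section 5 treats three further regimes: power-law delays of tail index below one with light-tailed excitations, the case $m=1$ with finite mean delay and finite variance, and the case $m>1$. In each we find the value to first order as $K\to\infty$, together with a backlog threshold that attains it. We do not identify the exact optimiser for fixed $K$ and a positive baseline, and we do not treat the count-dependent jumps allowed in [6].

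Control problems with a general Hawkes kernel have mostly been approached by Markov approximation [14] and by learning algorithms [4]. The closest work is that of Wang and Pang [19]. They study stopping and repeated clearing of a Hawkes process with a general kernel, under a different, discounted objective. They characterise the stopping value as a viscosity solution on a space of measures, and they obtain an explicit rule when the running gain is pathwise monotone. In Markov settings, related average-cost problems are solved by Kyriakidis [15] for population processes and by Christensen and Sohr [8] for Lévy processes. We know of no earlier explicit policy with a performance guarantee for the present problem with a general kernel.

Several ingredients are classical. Running a Hawkes cluster on the clock of its compensator removes the kernel; see Daw [10]. Solving a stopping problem through the law of the overall maximum is the method of Darling, Liggett and Taylor [9] and of Mordecki [17]. The convergence statement in Lemma A.3 is of the type proved by Londen [16]. The main new step is to control the interaction between an outbreak and the attacks that keep arriving from outside, with no estimate of how rare outbreaks are. It rests on a deterministic fact (Lemma 2.1): a backlog comparable to its own running maximum must be draining quickly.

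Section 2 sets up the model and solves the case of a single outbreak. Section 3 states the main theorem, Section 4 treats other alarms, and Section 5 treats the remaining regimes. The longer proofs are in Appendix A.

## 2. Self-exciting attacks with resetting: the model and its backlog

The following assumption is in force throughout.

**Assumption 2.1.** The baseline rate is $\beta>0$. The kernel $h$ is a bounded non-increasing probability density on $[0,\infty)$. The damages $Z_j\ge0$ are i.i.d. with law $G$ and mean $\mu_Z\in(0,\infty)$. The excitations $\xi_j=\ell(Z_j)$ are strictly positive and have mean $m<\infty$.

Put $\bar H(t)=\int_t^\infty h$, and let $\mu_h=\int_0^\infty\bar H\in(0,\infty]$ be the mean delay. We call $\xi$ *light-tailed* if $\mathbb Ee^{u\xi}<\infty$ for some $u>0$. The intensity and the backlog are
$$\Lambda_t=\beta+\sum_j\xi_jh(t-T_j),\qquad R_t=\sum_j\xi_j\bar H(t-T_j).\tag{2.1}$$
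The sums run over the attack times $T_j\le t$ that have not been erased before $t$. A reset at time $\tau$ erases all attacks up to and including $\tau$, so $R_\tau$ is the backlog that the reset removes.

We use the Poisson embedding of [5]. An atom $(t,u,z)$ of a Poisson random measure with intensity $dt\,du\,G(dz)$ is an attack if $0<u\le\Lambda_{t-}$. The system starts with no past attacks. A *policy* $\pi$ is an increasing sequence of reset times $\tau_i\in[0,\infty]$, which are stopping times of a filtration for which the random measure is Poisson. The number $I_t$ of resets in $[0,t]$ must have finite mean. Let $N_t$ and $C_t$ be the number of attacks and their total damage up to time $t$. The objective is
$$J(\pi)=\limsup_{t\to\infty}\frac{\mathbb E[C_t+KI_t]}t,\qquad V=\inf_\pi J(\pi).\tag{2.2}$$

**Remark 2.1.** For $h(t)=\alpha e^{-\alpha t}$ we have $\Lambda=\beta+\alpha R$. The dynamics are then those of [6], with reset level $\beta$ and intensity jumps $\alpha\xi_j$. We charge for each reset, whereas [6] attaches a running cost to the threshold. A cost of the latter kind is not defined for general policies.

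### 2.1. The backlog and the long-run cost

A superscript $0$ denotes the system without resets. The embedding is monotone, so the attacks under any policy are among the attacks of that system. In particular, $R_t\le R^0_t$.

By [13], the system without resets is a union of independent clusters. Immigrants arrive at rate $\beta$, and an attack at time $T$ with excitation $\xi$ has children at rate $\xi h(t-T)$. Hence $R_t^0$ increases stochastically to a limit $R_\infty$. If $m<1$, then $\mathbb ER_\infty=\beta m\mu_h/(1-m)$.

For $f\ge0$ define, in the system without resets,
$$X^f_t=\sum_{T_j\le t}\xi_jf(t-T_j),\qquad T^f_A=\inf\{t:X^f_t\ge A\}.$$
The clusters born in successive intervals of length $t$ are i.i.d., so
$$\mathbb ET^f_A\le t/\mathbb P(X^f_t\ge A).\tag{2.3}$$
We write $\sigma_b=T_b^{\bar H}$. The policy $\pi_b$ resets whenever $R_t\ge b$.

**Lemma 2.1.** *Let $\delta$ satisfy $\bar H(\delta)=1/2$. Consider finitely many attacks with ages $a_j\ge0$ whose backlog has never exceeded $y$, that is, $\sum_{a_j\ge s}\xi_j\bar H(a_j-s)\le y$ for all $s\ge0$. Then, for every non-increasing $\phi\ge0$,*
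$$\sum_j\xi_j\phi(a_j)\le2y\sum_{n\ge0}\phi(n\delta).\tag{2.4}$$
*If $\mu_h<\infty$ and $\varepsilon>0$, there is $c>0$, depending only on $h$ and $\varepsilon$, such that $\sum_j\xi_j\bar H(a_j)\ge\varepsilon y$ implies $\sum_j\xi_jh(a_j)\ge cy$.*

*Proof.* The attacks with ages in $[n\delta,(n+1)\delta)$ contributed at least half of their total excitation to the backlog $n\delta$ time units ago. That total is therefore at most $2y$, which gives (2.4).

Choose $n_0$ with $2\sum_{n\ge n_0}\bar H(n\delta)\le\varepsilon/2$. The attacks younger than $n_0\delta$ then carry a backlog of at least $\varepsilon y/2$. Finally, $h\ge c'\bar H$ on $[0,n_0\delta]$ for some $c'>0$. Indeed, either $h$ is positive everywhere, or it vanishes beyond some $t_0$ and $\bar H\le t_0h$. ∎

By (2.4) with $\phi=h$, the intensity is bounded before $\sigma_b$. Together with (2.3), this shows that $\sigma_b$ and $N^0_{\sigma_b}$ have finite means.

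Between resets, the backlog decreases at speed $\Lambda-\beta$ and jumps by $\xi_j$ at the $j$th attack. Thus
$$\mathbb ER^0_\tau=\beta\,\mathbb E\tau-(1-m)\,\mathbb EN^0_\tau\tag{2.5}$$
for bounded stopping times $\tau$ and for $\tau=\sigma_b$.

**Lemma 2.2.**

(a) *$J(\pi_b)=(K+\mu_Z\mathbb EN^0_{\sigma_b})/\mathbb E\sigma_b$.*

(b) *If $K+\mu_Z\mathbb EN^0_\tau\ge v\,\mathbb E\tau$ for all bounded stopping times $\tau$, then $V\ge v$.*

(c) *Let $m<1$ and $k=(1-m)K/\mu_Z$. Then*
$$J(\pi)=\frac{\mu_Z}{1-m}\big(\beta-S(\pi)\big),\qquad S(\pi):=\liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{\tau_i\le t}(R_{\tau_i}-k).\tag{2.6}$$

*Proof.* Part (a) is the renewal–reward theorem. For (b), apply the hypothesis conditionally to each cycle that starts by time $t$, truncated at $t$. Summing gives $\mathbb E[C_t+K(I_t+1)]\ge vt$.

For (c), the balance behind (2.5) gives
$$\mathbb ER_{t+}=\beta t-(1-m)\mathbb EN_t-\mathbb E\sum_{\tau_i\le t}R_{\tau_i}.$$
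Moreover, $\mathbb EC_t=\mu_Z\mathbb EN_t$ and $\mathbb ER_{t+}\le\frac{\beta m}{1-m}\int_0^t\bar H=o(t)$. ∎

For $m<1$ we call $R_\tau-k$ the *gain* of a reset at $\tau$, and $S(\pi)$ the *saving* of $\pi$. We put $S^*=\sup_\pi S(\pi)$. A policy that repeats a stopping time $T$ of finite positive mean has saving $(\mathbb ER^0_T-k)/\mathbb ET$.

### 2.2. Motivating example: a single outbreak

Let $m<1$. Suppose for a moment that there are no immigrants and that the firm inherits a backlog $x$. On the clock $s=\int_0^t\Lambda$, attacks form a unit-rate Poisson process $P$ and the backlog drains at unit speed. Until the outbreak ends, the backlog is therefore $x+L_s$, where
$$L_s=\sum_{i\le P_s}\xi_i-s .$$
The kernel has disappeared.

Let $M=\sup_sL_s$ and $\chi(y)=\mathbb P(\xi>y)$. By the Pollaczek–Khinchine formula [1, Ch. IV], $\mathbb P(M=0)=1-m$, the law of $M$ has a density $p_M$ on $(0,\infty)$, and
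$$p_M=(1-m)\sum_{n\ge1}\chi^{*n},\qquad \mathbb P(M>y)=\int_0^\infty\chi(u)\,\mathbb P(M>y-u)\,du\quad(y\ge0).\tag{2.7}$$
Define $b$ as the unique solution of
$$\mathbb E(b-M)^+=k,\tag{2.8}$$
and set $U'(x)=\mathbb P(M\ge b-x)$ and $U(x)=\int_0^xU'$. Then $U(b)=\mathbb E(M\wedge b)=b-k$, so
$$U(x)\ge(x-k)^+,\quad\text{with equality for }x\ge b.\tag{2.9}$$
By (2.7),
$$\mathbb EU(x+\xi)-U(x)=U'(x)-(1-m)\mathbf 1_{\{x\ge b\}}.\tag{2.10}$$
Hence $U(R)$ is a supermartingale, and it is a martingale until $R$ reaches $b$. By (2.9), no stopping time has expected gain above $U(x)$, and resetting when $R\ge b$ attains this value. For a single outbreak, the level $b$ is exactly optimal for every kernel.

## 3. A near-optimal policy in the subcritical case

Let $m<1$, and let $b$ solve (2.8). From now on $M$ is taken independent of everything else. With immigration, the kernel no longer disappears under the time change, but $U$ still gives bounds.

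**Proposition 3.1.** *For every policy and every bounded stopping time $T$,*
$$\mathbb E\Big[U(R_T)+\sum_{\tau_i<T}U(R_{\tau_i})\Big]\le\beta\,\mathbb E\int_0^TU'(R_s)\,ds.\tag{3.1}$$
*Moreover,*
$$\mathbb E[R^0_{\sigma_b}-k]=\beta\,\mathbb E\int_0^{\sigma_b}U'(R^0_s)\,ds,\tag{3.2}$$
$$\beta\,\mathbb P(M>b)\le S(\pi_b)\le S^*\le\beta\,\mathbb P(R_\infty+M\ge b).\tag{3.3}$$

*Proof.* By (2.10), the drift of $U(R)$ between resets is $\beta U'(R)-(1-m)\Lambda\mathbf 1_{\{R\ge b\}}$. The compensated jumps form a martingale because $U$ is Lipschitz, and a reset sends $U(R)$ to $0$. This proves (3.1).

Without resets, equality holds for $T=\sigma_b\wedge t$. Since $U(R^0_{\sigma_b\wedge t})\le U(R^0_{\sigma_b})$, letting $t\to\infty$ gives (3.2). The first inequality in (3.3) follows from (3.2) and $U'\ge\mathbb P(M>b)$. The last follows from (3.1), (2.9) and the stochastic domination of $R_s$ by $R_\infty$. ∎

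The two ends of (3.3) are probabilities of rare events, and their ratio need not be close to one. The main theorem compares the two middle terms directly.

**Theorem 3.1.** *Let $m<1$, and let $b$ solve (2.8).*

(i) *Suppose that $\int t^2h(t)\,dt<\infty$. There is a constant $C$, depending only on $h$ and $m$, such that for all $\beta>0$, all $K>0$ and every law of $\xi$ with mean $m$,*
$$S(\pi_b)\le S^*\le\Big[1+C\,\frac\beta b\Big(1+\frac{\beta}{\mathbb E(M\wedge b)}\Big)\Big]S(\pi_b).$$
*In particular, $S(\pi_b)/S^*$ is $1-O(1/K)$ as $K\to\infty$, and $1-O(\beta)$ as $\beta\to0$.*

(ii) *Suppose that $\mu_h<\infty$ and that $\xi$ is light-tailed. Then $S(\pi_b)/S^*\to1$ as $K\to\infty$.*

*Proof.* See Appendix A.2. ∎

**Remark 3.1.** The expected damage from all future descendants of past attacks is $\mu_ZR_t/(1-m)$. The rule waits until this exceeds $K$ by the margin $\mu_Z\mathbb E(M\wedge b)/(1-m)$. If $\mathbb E\xi^2<\infty$, then
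$$b=k+\frac{\mathbb E\xi^2}{2(1-m)}+o(1)\qquad(K\to\infty).$$
For exponentially distributed $\xi$, equation (2.8) reads $b-\frac{m^2}{1-m}\big(1-e^{-(1-m)b/m}\big)=k$.

**Remark 3.2.** By (3.3), the rule saves at least the fraction $\mathbb P(M>b)$ of the cost of never intervening, whatever the kernel. No larger fraction can be guaranteed for all kernels, because $R_\infty\to0$ in mean as $\mu_h\to0$.

## 4. The failure of intensity thresholds

A firm might instead monitor a weighted sum $\sum_j\xi_jw(t-T_j)$ of the attacks since the last reset. Let $\pi^w_A$ be the policy that resets when this sum reaches $A$. The choice $w=h$ gives the intensity thresholds, and $w(t)=e^{-ct}$ gives exponentially weighted moving averages.

Call $w$ *regular* if it is positive, integrable and $C^1$, and $-\bar\alpha w\le w'\le0$ for some constant $\bar\alpha$. Put $\varphi(u)=\mathbb Ee^{u\xi}$.

**Assumption 4.1.** We have $m<1$, the kernel $h$ is regular, and $\mu_h<\infty$. The set $\{\varphi<\infty\}$ equals $(-\infty,u_0)$ for some $u_0\in(0,\infty]$.

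This allows finite mixtures of exponential kernels and the power laws $h(t)\propto(1+t)^{-p}$ with $p>2$. It allows bounded, exponential and gamma excitations.

**Theorem 4.1.** *Under Assumption 4.1, let $w$ be regular and not proportional to $\bar H$. There are $c,C>0$, independent of $K$, such that*
$$\sup_{A>0}S(\pi^w_A)\le Ce^{-cK}S^*\qquad\text{for all }K>0.$$

*Proof.* See Appendix A.3. ∎

**Corollary 4.1.** *Under Assumption 4.1, as $K\to\infty$, the fraction of $S^*$ earned by the best intensity threshold tends to one if $h$ is exponential. For every other kernel it tends to zero exponentially fast.*

*Proof.* The kernel $h$ is proportional to $\bar H$ exactly when it is exponential. Apply Theorems 3.1 and 4.1. ∎

## 5. Long memory, criticality and supercriticality

Theorem 3.1 needs some restriction on the delays. With long memory the backlog grows steadily, and a fixed schedule does as well as any alarm.

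**Theorem 5.1.** *Let $m<1$, let $\xi$ be light-tailed, and suppose that $\bar H(t)\sim c_ht^{-a}$ with $c_h>0$ and $0<a<1$. Put*
$$t_k=\Big(\frac{(1-m)(1-a)k}{a\beta mc_h}\Big)^{1/(1-a)}.$$
*As $K\to\infty$, $S^*\sim\frac{1-a}a\,k/t_k$. This saving is attained asymptotically by $\pi_{k/a}$, and also by resetting every $t_k$ time units. For the level $b$ of (2.8), $S(\pi_b)/S^*\to0$.*

*Proof.* See Appendix A.4. ∎

When $m\ge1$, never intervening has infinite cost, so we compare total costs. Let $\xi_*$ denote the excitation of the attack at time $\sigma_b$. By compensation, for all $p,c>0$,
$$\mathbb E\xi_*^p\le c^p+\mathbb E[\xi^p;\xi>c]\,\mathbb EN^0_{\sigma_b}.\tag{5.1}$$

**Theorem 5.2.** *Let $m=1$, $\mathbb E\xi^2<\infty$ and $\mu_h<\infty$, and put $\kappa=\mathbb E\xi^2+2\beta\mu_h$. Then, for every $K$,*
$$V\ge2\beta\sqrt{K\mu_Z/\kappa}.$$
*With $b=\sqrt{\kappa K/\mu_Z}$, the cost $J(\pi_b)$ is asymptotic to this bound as $K\to\infty$.*

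*Proof.* The process $R^0_t-\beta t$ is a square-integrable martingale with bracket $\mathbb E\xi^2\int_0^t\Lambda^0$. With $\phi(t)=\int_t^\infty\bar H$, we also have $\int_0^tR^0=\mu_h\sum_{T_j\le t}\xi_j-X^\phi_t$. Itô's formula therefore gives
$$\kappa\,\mathbb EN^0_\tau=\mathbb E(R^0_\tau)^2+2\beta\,\mathbb EX^\phi_\tau\tag{5.2}$$
for bounded $\tau$ and for $\tau=\sigma_b$. By (2.5) and Jensen's inequality,
$$K+\mu_Z\mathbb EN^0_\tau\ge K+\frac{\mu_Z}{\kappa}(\beta\mathbb E\tau)^2\ge2\beta\sqrt{K\mu_Z/\kappa}\;\mathbb E\tau .$$
Lemma 2.2(b) gives the lower bound.

Now take $\tau=\sigma_b$ and $n=\mathbb EN^0_\tau$. By (5.2), $n\ge b^2/\kappa$ and $\mathbb ER^0_\tau\le\sqrt{\kappa n}$. By (5.1), $\mathbb E\xi_*^2=o(n)$. For each $T$, (2.4) gives $X^\phi_\tau\le C_TR^0_\tau+\phi(T)\sum_{T_j\le\tau}\xi_j$, so $\mathbb EX^\phi_\tau=o(n)$. Since $R^0_\tau\le b+\xi_*$, (5.2) yields $\kappa n\sim b^2$. Finally, $\beta\mathbb E\tau\ge b$, and Lemma 2.2(a) gives $J(\pi_b)\le(2+o(1))\beta K/b$. ∎

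**Theorem 5.3.** *Let $m>1$, and let $\gamma>0$ solve $m\int e^{-\gamma t}h(t)\,dt=1$. With $b=K/\log K$,*
$$V\sim J(\pi_b)\sim\gamma K/\log K\qquad(K\to\infty).$$

*Proof.* We use Nerman's theorem [18]. In a supercritical non-lattice general branching process with finite offspring variance and Malthusian parameter $\gamma_0$, the number of births by time $t$, multiplied by $e^{-\gamma_0t}$, converges almost surely. The limit is positive with positive probability.

Fix $0<\gamma'<\gamma$, and apply this with the excitations truncated at a high level. For some $c>0$, with positive probability, a cluster has at least $ce^{\gamma't}$ attacks in its first $t$ time units for all $t\geq0$. The first such cluster is born at an exponential time $D$. Every $\tau$ satisfies $\tau\le D+\log(1+N^0_\tau/c)/\gamma'$, and hence
$$\mathbb E\tau\le C+\log(1+\mathbb EN^0_\tau)/\gamma'.$$
By Lemma 2.2(b),
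$$V\ge\inf_{n\ge0}\frac{K+\mu_Zn}{C+\log(1+n)/\gamma'}\sim\frac{\gamma'K}{\log K}.$$

Conversely, (2.5) gives $(m-1)\mathbb EN^0_{\sigma_b}\le b+\mathbb E\xi_*$. By (5.1), $\mathbb EN^0_{\sigma_b}=O(b)=o(K)$. For $\gamma''>\gamma$, the equation $\mathbb E\Lambda^0=\beta+mh*\mathbb E\Lambda^0$ gives $\mathbb EN^0_t=O(e^{\gamma''t})$. Since $\mathbb P(\sigma_b\le t)\le m\mathbb EN^0_t/b$, it follows that $\mathbb E\sigma_b\ge(1-o(1))\gamma^{-1}\log K$. Lemma 2.2(a) completes the proof. ∎

## Appendix A. Proofs

### A.1. Exponential moments and passage times

Put $F=\varphi-1$. For $f\ge0$, let $B^f_t$ be the contribution to $X^f_t$ of one cluster born at time $0$. Let $\psi^f$ be the minimal $[0,\infty]$-valued solution of
$$\psi=f+h*F(\psi),\tag{A.1}$$
that is, the increasing limit of the Picard iterates started from $0$. Truncating the cluster after $n$ generations and letting $n\to\infty$ gives the standard formulas
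$$\mathbb Ee^{B^f_t}=\varphi(\psi^f(t)),\qquad\log\mathbb Ee^{X^f_t}=\beta\int_0^tF(\psi^f).\tag{A.2}$$

**Lemma A.1.** *Let $m<1$, and let $\xi$ be light-tailed.*

(a) *There are $\varepsilon_0,C>0$ such that $0\le f\le\varepsilon_0$ implies $\mathbb Ee^{B^f_t}\le C$ and $\log\mathbb Ee^{X^f_t}\le C\|f\|_1$ for all $t$.*

(b) *Let $p>1$, and let $T$ have finite mean and be almost surely an attack time. Then, for all $f\ge0$,*
$$\mathbb EX^f_T\le\log\mathbb ET+\log\varphi(f(0))+\tfrac1p\sup_t\log\mathbb Ee^{pX^f_t}+C_p,$$
*where $C_p$ depends neither on $f$ nor on $T$.*

*Proof.* (a) Choose $u_*>0$ with $m':=F(u_*)/u_*<1$, and put $\varepsilon_0=(1-m')u_*$. By induction, the Picard iterates are at most $u_*$ and have integral at most $\|f\|_1/(1-m')$. Now use (A.2).

(b) By (a), applied to a small multiple of $h$, every moment of $\Lambda^0_t$ is bounded in $t$. Write $\bar T=\mathbb ET$. Bounding the term at $T$ by the sum over all attacks, and then using compensation and Hölder's inequality, we get
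$$\mathbb E\frac{e^{X^f_T}}{(1+T/\bar T)^2}\le\varphi(f(0))\int_0^\infty\frac{\mathbb E[\Lambda^0_te^{X^f_t}]}{(1+t/\bar T)^2}\,dt\le C\varphi(f(0))\,\bar T\sup_t\big(\mathbb Ee^{pX^f_t}\big)^{1/p}.$$
Take logarithms, and use Jensen's inequality together with $\mathbb E\log(1+T/\bar T)\le\log2$. ∎

**Lemma A.2.** *For every small $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $f\ge0$, $t\ge0$, $y>0$, and $\mathbb P(B^f_s\ge y)\ge\rho>0$ for all $s\in[t,t+\varepsilon]$, then*
$$\limsup_{A\to\infty}\frac{\log\mathbb ET^f_A}A\le\frac{C_\varepsilon-\log\rho}y .$$
*In particular, $\log\mathbb E\sigma_b\le Cb$ for large $b$.*

*Proof.* Take $\varepsilon$ with $h(2\varepsilon)>0$, and cut time into windows of length $\varepsilon$. Let $p>0$ be a lower bound for two probabilities: that the first window contains an immigrant, and that a given attack has two children in the window following its own.

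Let $n=\lceil A/y\rceil$ and $d=\lceil\log_2n\rceil$. With probability at least $p^{2n}$, there is a binary tree of attacks whose $2^d\ge n$ leaves lie in window $d+1$. The clusters of these leaves are independent. Hence
$$\mathbb P\big(X^f_{(d+1)\varepsilon+t}\ge A\big)\ge p^{2n}\rho^n,$$
and (2.3) gives the claim. For the last assertion, take $f=\bar H$, $t=0$ and $y=m\bar H(\varepsilon)$. ∎

### A.2. Proof of Theorem 3.1

Put $g=b-k=\mathbb E(M\wedge b)$, and note that $(1-m)b\le k<b$. In case (i), constants depend only on $h$ and $m$. In case (ii), they may depend on all the data except $K$, and we take $b\ge1$.

Let $W(t)$ be the supremum, over all policies, of the expected total gain on $[0,t]$. This function is non-decreasing, and $0\le W(t)\le\beta t$ by (3.1).

**Step 1: the value of an inherited history.** Start the system with a finite set of inherited attacks. Until the first reset, its new attacks are those of the system started empty, together with the atoms satisfying
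$$\Lambda^0_{s-}<u\le\Lambda^0_{s-}+\lambda_{s-}.$$
Here $\lambda$ is the intensity generated by the inherited attacks and by these additional atoms. We call these attacks the *cascade* and write $Y$ for its backlog.

The cascade is an outbreak without immigrants, as in Section 2.2, so $Y$ and $U(Y)$ are supermartingales. The processes $Y$ and $R^0$ are independent, because they have no common jumps and each intensity depends only on its own past.

Fix $t_1\in(0,\infty]$, and set $Y_\infty=0$ and $Q(y)=\mathbb P(R_\infty+M\ge b-y)$. We claim that the expected gain of any policy on $[0,t]$ is at most
$$W(t)+U(Y_0)+\Delta,\tag{A.3}$$
where
$$\Delta=\mathbb EY_{t_1}+(\nu_1+\nu_2)\int_0^{t_1}\mathbb EY_s\,ds+\beta\,\mathbb E\int_0^\infty\mathbf 1_{\{Y_s>k/4\}}Q(Y_s)\,ds,$$
$$\nu_1=\frac{8\beta}k\,\mathbb P(R_\infty+M\ge k/8),\qquad\nu_2=\beta\sup_{[b/2,b]}p_M+\frac{2\beta}k\,\mathbb P(M\ge b/2).$$

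Let $\tau$ be the first reset, and put $\eta=\sigma_{k/4}\wedge t_1$. In the system started empty, use the same reset times, but omit the first one if $\tau<\eta$. Omitting it can only increase the gain at the next reset, and after that reset the two systems coincide. The expected gain of the original policy is therefore at most
$$W(t)+\mathbb E[Y_\tau;\eta\le\tau\le t]+\mathbb E\big[(Y_\tau+R^0_\tau-k)^+;\tau<\eta,\ \tau\le t\big].\tag{A.4}$$

The middle term is at most $\mathbb EY_\eta$, by optional stopping. Apply (3.1), with $k/8$ in place of $k$, to the policy that resets only at $\sigma_{k/4}$. That reset gains at least $k/8$, so $\mathbb P(\sigma_{k/4}\le s)\le\nu_1s$ for all $s$. Since $Y$ is independent of $\sigma_{k/4}$ and $\mathbb EY_s$ is non-increasing,
$$\mathbb EY_\eta\le\mathbb EY_{t_1}+\nu_1\int_0^{t_1}\mathbb EY_s\,ds.$$

For the last term of (A.4), define
$$\Phi(y,r)=U(y+r)-U(r)+\frac{2y}k\,U(r)\ge0.$$
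If $r<k/4$ and $y+r>k$, then $y>k/2$, so $\Phi(y,r)\ge U(y+r)\ge y+r-k$. The last term is thus at most the expectation of $\Phi(Y,R^0)$ at time $\tau\wedge\eta\wedge t$.

Before $\eta$, the drift of $U(Y+R^0)$ is at most $\beta U'(Y+R^0)$. The drift of $U(R^0)$ equals $\beta U'(R^0)$, and the drift of $YU(R^0)$ is at most $\beta YU'(R^0)$. Hence the drift of $\Phi(Y,R^0)$ is at most
$$\beta\Big[U'(Y+R^0)-U'(R^0)+\frac{2Y}kU'(R^0)\Big]\le\nu_2Y+\beta\mathbf 1_{\{Y>k/4\}}U'(Y+R^0).$$
Here we used that $Y+R^0\le b/2$ when $Y\le k/4$. By independence, $\mathbb E[U'(Y_s+R^0_s)\mid Y_s]\le Q(Y_s)$. Since $\Phi(Y_0,0)=U(Y_0)$, localisation and Fatou's lemma prove (A.3).

**Step 2: a renewal inequality.** Take any policy, started empty. Let $\sigma=\sigma_b$ be computed from the system without resets, and put $x=R^0_\sigma\ge b$. By (3.1), $R\le R^0$ and (3.2),
$$\mathbb E\Big[\sum_{\tau_i<\sigma,\ \tau_i\le t}(R_{\tau_i}-k)+U(R_\sigma)\mathbf 1_{\{\sigma\le t\}}\Big]\le\beta\,\mathbb E\int_0^\sigma U'(R^0_s)\,ds=\mathbb E(x-k).$$
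From time $\sigma$ on, apply (A.3) conditionally on the past, with $Y_0=R_\sigma$. The inherited attacks form a subset of the attacks of the system without resets up to $\sigma$. Let $\bar\Delta$ be the maximum of $\Delta$ over these subsets. Then
$$W(t)\le\mathbb E(x-k)+\mathbb E\bar\Delta+\mathbb E[W(t-\sigma);\sigma\le t].$$
Iterating and using the elementary renewal theorem, we obtain
$$S^*\le\frac{\mathbb E(x-k)+\mathbb E\bar\Delta}{\mathbb E\sigma}=S(\pi_b)\Big(1+\frac{\mathbb E\bar\Delta}{\mathbb E(x-k)}\Big).\tag{A.5}$$
It remains to bound $\Delta$. Every inherited history in question has backlog $Y_0\le x$, and its backlog was below $b$ at all earlier times.

**Step 3: decay of a cascade.** Let $\Gamma(t)$ be the expected backlog at time $t$ of a cascade started at time $0$ by one attack of unit excitation. It is non-increasing and solves $\Gamma=\bar H+mh*\Gamma$. Thus $\int\Gamma=\mu_h/(1-m)$ and $t\Gamma(t)\to0$.

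For inherited attacks with ages $a_j$, put $r(t)=\sum_j\xi_j\bar H(a_j+t)$. Their children arrive at rate $-r'$, so
$$\mathbb EY_t=r(t)-m\int_0^tr'(s)\Gamma(t-s)\,ds\le r(t/2)+Y_0\Gamma(t/2).\tag{A.6}$$
In case (i), (2.4) with $\phi(t)=\int_t^\infty\bar H$ and (A.6) give
$$\int_0^\infty\mathbb EY_t\,dt\le Cy\quad\text{if the inherited backlog has never exceeded }y.\tag{A.7}$$

In both cases the following holds. If $y\ge2b$, $Y_0\le y$, and the inherited backlog was below $2b$ at all earlier times, then
$$\mathbb E\int_0^\infty\mathbf 1_{\{Y_t>k/4\}}\,dt\le Cy/b.\tag{A.8}$$
In case (i), this follows from (A.7) and Markov's inequality.

In case (ii), apply (2.4) to the attacks of positive age to get
$$r(t)\le4b\sum_{n\ge0}\bar H(n\delta+t)+y\bar H(t).$$
By (A.6), $\mathbb EY_t\le k/8$ for $t\ge Cy/b$. An attack at time $s$ raises the conditional mean of $Y_t$ by $\xi\Gamma(t-s)$, so
$$\operatorname{Var}Y_t=\mathbb E\xi^2\int_0^t\Gamma(t-s)^2\,\mathbb E\lambda_s\,ds.$$
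Since $\int_0^\infty\mathbb E\lambda_s\,ds=Y_0/(1-m)$, the variances integrate to at most $Cy$. Chebyshev's inequality gives (A.8).

**Step 4: the time spent near the threshold.** Take a history as in Step 2. Let $\zeta=0$ if $x\ge2b$, and $\zeta=\inf\{s:Y_s\ge2b\}$ otherwise. Before $\zeta$, Lemma 2.1 shows that $Y_s>k/4$ implies $\lambda_s\ge cb$.

On the clock $\int\lambda$, the process $Y$ is a stopped copy of $Y_0+L$. This process visits a level $y$ with probability at most $\mathbb P(M\ge y-x)$. It passes through $y$ at unit speed and returns with probability $m$. Its expected occupation density is therefore at most $\mathbb P(M\ge y-x)/(1-m)$, and
$$\begin{aligned}\mathbb E\int_0^\zeta\mathbf 1_{\{Y_s>k/4\}}Q(Y_s)\,ds&\le\frac Cb\Big(\int_0^bQ(y)\,dy+\int_b^{2b}\mathbb P(M\ge y-x)\,dy\Big)\\&\le\frac Cb\big(\mathbb ER_\infty+2g+x-b\big).\end{aligned}$$

After $\zeta$ we use $Q\le1$ and (A.8). If $x\ge2b$, take $y=x\le2(x-k)$. Otherwise take $y=Y_\zeta\le2U(Y_\zeta)$, and note that $\mathbb E[U(Y_\zeta);\zeta<\infty]\le U(Y_0)\le x-k$. Since $\mathbb ER_\infty\le C\beta$ and $g\le x-k$, we conclude that
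$$\mathbb E\int_0^\infty\mathbf 1_{\{Y_s>k/4\}}Q(Y_s)\,ds\le\frac Cb(\beta+x-k).\tag{A.9}$$
Below we also use that $x\ge b$ implies
$$1\le x/b\le(x-k)/g.\tag{A.10}$$

**Step 5: proof of (i).** If $n$ numbers sum to $y$, one of them is at least $y/n$. Hence $\chi^{*n}(y)\le nm^{n-1}\chi(y/n)$. For $y\le b$, the inequality $p_M\ge(1-m)\chi$ gives
$$\tfrac12y^2\chi(y)\le\int_0^bu\chi(u)\,du\le\frac g{1-m}.$$
By (2.7), $p_M\le Cg/b^2$ on $[b/2,b]$. Markov's inequality, applied to $R_\infty+M\wedge b$, then gives $\nu_1+\nu_2\le C\beta(\beta+g)/b^2$.

Take $t_1=\infty$. By (A.7), (A.9) and (A.10),
$$\bar\Delta\le C\frac\beta b\Big((\beta+g)\frac xb+\beta+x-k\Big)\le C\frac\beta b\Big(1+\frac\beta g\Big)(x-k).$$
Substituting in (A.5) proves (i).

**Step 6: proof of (ii).** The variables $\xi$, $M$ and $R_\infty$ have exponential moments, the last by Lemma A.1(a). Together with the bound on $\chi^{*n}$ in Step 5, this gives $\nu_1+\nu_2=O(b^{-3})$.

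Take $t_1=b$. We use $\mathbb EY_s\le x$, (A.6), (A.9), (A.10), $b\Gamma(b/2)\to0$, and the fact that $g$ is bounded away from $0$. They give
$$\bar\Delta\le o(1)(x-k)+X_\sigma^{\bar H(b/2+\cdot)},$$
where the $o(1)$ is deterministic. The last term vanishes if $\bar H(b/2)=0$. Otherwise apply Lemma A.1 with $p=2$ and $f=\frac{\varepsilon_0}2\bar H(b/2+\cdot)/\bar H(b/2)$. Since $\log\mathbb E\sigma\le Cb$ by Lemma A.2,
$$\mathbb EX_\sigma^{\bar H(b/2+\cdot)}\le Cb\,\bar H(b/2)+C\int_{b/2}^\infty\bar H\longrightarrow0.$$
Thus $\mathbb E\bar\Delta=o(\mathbb E(x-k))$, and (A.5) proves (ii). ∎

### A.3. Proof of Theorem 4.1

Under Assumption 4.1, the equation $F(q)=q$ has a unique root $q\in(0,u_0)$, and $F'(q)>1$. The function $\bar H$ is regular, and $\psi^{q\bar H}\equiv q$.

Let $f$ be regular, and let $\bar\alpha$ be a common constant for $f$ and $h$. Until it reaches $u_0$, the function $\psi=\psi^f$ is the unique continuous solution of (A.1), and it depends continuously on $f$ on compact intervals. Moreover,
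$$\psi'=f'+h(0)F(\psi)+h'*F(\psi)\ge h(0)F(\psi)-\bar\alpha\psi .$$
Choose $u_1\in(0,u_0)$ with $h(0)F(u_1)>\bar\alpha u_1$. Once $\psi\ge u_1$, we have $\psi'\ge cF(\psi)$, and $\psi$ reaches $u_0$ in finite time. Call $f$ *tame* if $F(\psi^f)$ is locally bounded on $[0,\infty)$. We have just shown that this is equivalent to $\psi^f<u_1$ everywhere.

**Lemma A.3.** *Let $f$ be regular and tame. Then either $\psi^f(t)\to q$, or there is $z>1$ such that $zf$ is tame and $\sup_t\mathbb Ee^{zX^f_t}<\infty$.*

*Proof.* Fix $u_*\in(0,q)$, and choose $T$ with
$$2f(T)+F(u_1)\bar H(T)+F(u_*)<u_*.$$
Suppose first that $\psi^f<u_*$ on some interval $[t_0-T,t_0]$. For $z\in(1,2)$ close to $1$, the solution $\psi^{zf}$ is below $u_*$ on that interval and below $u_1$ on $[0,t_0]$. By (A.1) and the choice of $T$, it cannot reach $u_*$ after $t_0$. With $m'=F(u_*)/u_*<1$, it follows that
$$\psi^{zf}\le zf+F(u_1)\,h*\mathbf 1_{[0,t_0]}+m'h*\psi^{zf}.$$
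So $\psi^{zf}$ is integrable, and (A.2) gives the second alternative.

Suppose now that there is no such interval. Let $c$ be the limit superior or the limit inferior of $\psi^f$, and choose $t_n\to\infty$ with $\psi^f(t_n)\to c$. Since $\psi^f$ is bounded and Lipschitz, a subsequence of $\psi^f(t_n+\cdot)$ converges locally uniformly to a solution $y$ of $y=h*F(y)$ on $\mathbb R$. The value $y(0)=c$ is a global extremum of $y$, and
$$y'(t)=\int_0^\infty\big[F(y(t))-F(y(t-u))\big]\,|h'(u)|\,du.$$
Let $O$ be an open interval on which $h'<0$. If $y(t)=c$, then $y'(t)=0$, so $y=c$ on $t-O$. By iteration, $y=c$ on a left half-line, and hence $c=F(c)$. The value $c=0$ would produce an interval of the excluded kind. Therefore $c=q$. ∎

**Step 1: the critical multiple of $w$.** Let $\theta=\sup\{z>0:zw\text{ is tame}\}$. It is positive by Lemma A.1(a), and $\theta w(0)\le u_1$. The function $\theta w$ is tame, since otherwise the solution for a slightly smaller multiple would also exceed $u_1$. By maximality and Lemma A.3, $\psi:=\psi^{\theta w}$ tends to $q$. It is not identically $q$, because (A.1) would then give $\theta w=q\bar H$.

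**Step 2: an upper bound on the alarm time.** We show that
$$\limsup_{A\to\infty}A^{-1}\log\mathbb ET^w_A\le\theta.\tag{A.11}$$
Regularity gives $B^w_{t+s}\ge e^{-\bar\alpha s}B^w_t$. Let $z>\theta$. If $\mathbb Ee^{zB^w_t}$ were finite for all $t$, this inequality would make every smaller multiple of $w$ tame, contradicting the definition of $\theta$. So it is infinite for some $t$.

For $z'>z$ there are then arbitrarily large $y$ with $\mathbb P(B^w_t\ge y)\ge e^{-z'y}$. Lemma A.2 bounds the left side of (A.11) by $e^{\bar\alpha\varepsilon}(z'+C_\varepsilon/y)$. Let $y\to\infty$, then $\varepsilon\to0$, and finally $z,z'\downarrow\theta$.

**Step 3: strict convexity.** Put $f=(\theta w+q\bar H)/2$ and $\bar\psi=(\psi+q)/2$. Then
$$\bar\psi=f+h*F(\bar\psi)+h*D,\qquad D=\tfrac12\big(F(\psi)+F(q)\big)-F(\bar\psi).$$
By strict convexity, $D\ge0$ and $D\not\equiv0$. Thus $\psi^f\le\bar\psi$ and $f$ is tame. The difference $d=\bar\psi-\psi^f$ satisfies
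$$d=h*D+h*\big(F(\bar\psi)-F(\psi^f)\big),$$
so $d(t)>0$ for large $t$.

Suppose that $\psi^f\to q$, so that $d\to0$. Choose $a\in(1,F'(q))$ and $T$ with $a\int_0^Th>1$. For large $t$,
$$d(t)\ge a\int_0^Th(u)\,d(t-u)\,du.$$
Consequently, if $d$ exceeds a positive level on a late interval of length $T$, it can never descend to that level afterwards. This contradicts $d\to0$. By Lemma A.3, there is $\varepsilon>0$ such that $(1+2\varepsilon)f$ is tame and $\sup_t\mathbb Ee^{(1+2\varepsilon)X^f_t}<\infty$.

**Step 4: conclusion.** Let $T=T^w_A$. This is an attack time with finite mean, and $X^w_T\ge A$. Lemma A.1(b), applied to $(1+\varepsilon)f$, gives
$$(1+\varepsilon)\big(\theta A+q\,\mathbb ER^0_T\big)\le2\log\mathbb ET+C.$$
By (A.11) and monotonicity in $A$, we have $\log\mathbb ET\le(1+\varepsilon)\theta A+C$ for all $A>0$. Hence $(1+\varepsilon)q\,\mathbb ER^0_T\le\log\mathbb ET+C$, and
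$$S(\pi^w_A)=\frac{\mathbb ER^0_T-k}{\mathbb ET}\le C\sup_{r\ge k}\,(r-k)e^{-(1+\varepsilon)qr}\le Ce^{-(1+\varepsilon)qk}.$$

The Cramér–Lundberg theorem [1, Ch. IV] states that $e^{qy}\mathbb P(M>y)$ has a positive limit as $y\to\infty$. Since $b\le k+\mathbb EM$, (3.3) gives $S^*\ge ce^{-qk}$. As $k$ is proportional to $K$, the theorem follows. ∎

### A.4. Proof of Theorem 5.1

Put $c'=\beta mc_h/((1-m)(1-a))$. Since $\mathbb E\Lambda^0_t\to\beta/(1-m)$, we have $\mathbb ER^0_t\sim c't^{1-a}$.

Let $\Sigma$ be the total excitation of a cluster. It has all moments, by Lemma A.1(a) with constant $f$. The $n$th cumulant of $R^0_t$ is
$$\beta\int_0^t\mathbb E(B^{\bar H}_s)^n\,ds\le\beta\,\mathbb E\Sigma^n\int_0^t\bar H=O(t^{1-a}).$$
Therefore $\mathbb E(R^0_t-\mathbb ER^0_t)^{2n}=O(t^{n(1-a)})$ for every $n$.

For $t\in[j,j+1]$ we have $R^0_t\le R^0_j+\Xi_j$, where $\Xi_j$ is the total excitation arriving in $(j,j+1]$. By Lemma A.1(a), every moment of $\Xi_j$ is bounded in $j$. Taking $n$ large, we find that for every $\varepsilon>0$,
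$$\sum_{j\ge0}\mathbb E\big(R^0_j+\Xi_j-(1+\varepsilon)c'j^{1-a}\big)^+<\infty .$$
By Jensen's inequality, every $\tau$ of finite mean then satisfies
$$\mathbb ER^0_\tau\le(1+\varepsilon)c'(\mathbb E\tau)^{1-a}+C_\varepsilon.\tag{A.12}$$
By (2.5) and Lemma 2.2,
$$S^*\le\sup_{t>0}\frac{(1+\varepsilon)c't^{1-a}+C_\varepsilon-k}t .$$
The function $(c't^{1-a}-k)/t$ is maximal at $t_k$, where $c't_k^{1-a}=k/a$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives the upper bound on $S^*$.

Resetting every $t_k$ time units saves $(\mathbb ER^0_{t_k}-k)/t_k$, which matches this bound. Since $R^0_t/(c't^{1-a})\to1$ in probability, (2.3) gives $\mathbb E\sigma_{k/a}\le(1+o(1))t_k$. Thus $\pi_{k/a}$ matches the bound as well.

Finally, let $b$ solve (2.8). By (A.12), $\mathbb E\sigma_b\ge ct_k$ for large $k$. Lemma A.1, applied to a small multiple of $\mathbf 1_{[0,1]}$, gives $\mathbb E\xi_*=O(\log\mathbb E\sigma_b)$. Since $R^0_{\sigma_b}-k\le\mathbb EM+\xi_*$, we obtain $S(\pi_b)=O(t_k^{-1}\log k)=o(S^*)$. ∎

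## References

[1] S. Asmussen and H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific, 2010.

[2] A. Baldwin, I. Gheyas, C. Ioannidis, D. Pym and J. Williams. Contagion in cyber security attacks. *J. Oper. Res. Soc.* 68, 2017.

[3] Y. Bessy-Roland, A. Boumezoued and C. Hillairet. Multivariate Hawkes process for cyber insurance. *Ann. Actuar. Sci.* 15, 2021.

[4] T. R. Bielecki, T. Mastrolia and H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.

[5] P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.* 24, 1996.

[6] G. Callegaro, U. Çetin and B. D'Auria. A class of Markov processes with resetting and applications to cybersecurity. arXiv:2607.10708, 2026.

[7] G. Callegaro, C. Fontana, C. Hillairet and B. Ongarato. A stochastic Gordon–Loeb model for optimal cybersecurity investment under clustered attacks. Preprint, 2025.

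[8] S. Christensen and T. Sohr. A solution technique for Lévy driven long term average impulse control problems. *Stochastic Process. Appl.* 130, 2020.

[9] D. A. Darling, T. Liggett and H. M. Taylor. Optimal stopping for partial sums. *Ann. Math. Statist.* 43, 1972.

[10] A. Daw. Conditional uniformity and Hawkes processes. *Math. Oper. Res.* 49, 2024.

[11] A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 1971.

[12] L. A. Gordon and M. P. Loeb. The economics of information security investment. *ACM Trans. Inf. Syst. Secur.* 5, 2002.

[13] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 1974.

[14] M. Khabou and M. Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. Preprint, 2025.

[15] E. G. Kyriakidis. Optimal control of a simple immigration–birth–death process through total catastrophes. *European J. Oper. Res.* 81, 1995.

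[16] S.-O. Londen. On a nonlinear Volterra integral equation. *J. Differential Equations* 14, 1973.

[17] E. Mordecki. Optimal stopping and perpetual options for Lévy processes. *Finance Stoch.* 6, 2002.

[18] O. Nerman. On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

[19] S. Wang and G. Pang. Optimal dispatching of linear Hawkes processes. arXiv:2612.09778, 2026.
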